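\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A Short Proof of Error Control for Simulation with Optimism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation with optimism tests the mean of one arm of a bandit experiment by rerunning the design with the other arms' estimated means shifted upward. Cho, Bibaut and Kallus introduced the test and stated that it controls type I error asymptotically under explore-then-commit, UCB and clipped designs. We give a short proof that treats the three designs together and uses only classical facts about i.i.d.\ sums. A change of sign settles tied arms under explore-then-commit, and one two-sided inequality settles UCB. The proof allows smaller biases than before and needs only finite variances. We also show that the original statement is false at large levels $\alpha$ for two exceptional families of non-vanishing biases. Our proof covers all other biases at every level. A supplementary argument covers the exceptional ones for $\alpha\le 1/5$, when the bias is a function of the sample sizes.
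\end{abstract}

\section{Introduction}

In an adaptive experiment, the number of observations from an arm depends on the rewards already seen. A sample mean therefore need not be asymptotically normal, and its law depends on the unknown means of the other arms. Simulating that law with plug-in estimates can give a test that rejects too often. Cho, Bibaut and Kallus \cite{cbk} proposed adding a positive bias to those estimates, so that the target arm is sampled less in the simulation than in reality.

Their main theorem \cite[Theorem 1]{cbk} asserts that this test is asymptotically valid under explore-then-commit (ETC), the upper confidence bound algorithm (UCB), and clipped reward-maximizing designs. Their proof, the only one we know, takes the designs one at a time. It handles tied arms under ETC by a long computation with truncated normal integrals. For UCB it imports the stability theorem of Khamaru and Zhang \cite{kz}. It then compares quantiles uniformly over sample paths.

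\textbf{Contributions.} We give one short argument for all three designs. A sign symmetry replaces the integrals, a one-paragraph proof replaces the imported theorem, and a comparison of tails at a single point replaces the quantile lemma. The hypotheses are weaker in two ways: UCB needs no subgaussian tails, and the bias needs no iterated logarithm.

The theorem cannot be proved word for word, because it has counterexamples. They occur under ETC when the bias cancels the gap between the arms, and under UCB when the bias grows like $\sqrt{\log T}$. We treat these two families separately. The main proof does not depend on that treatment.

\textbf{Outline.} Section \ref{sec:setup} fixes notation. Section \ref{sec:main} describes the test, states the results and explains the argument. Appendix \ref{app:proofs} contains the whole proof of the main theorem. Appendix \ref{app:extra} deals with the exceptional biases and the scope of the hypotheses.

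\subsection{Related Works}

\textbf{Stability of Arm Counts.} Asymptotically deterministic sample sizes give asymptotically normal averages. This goes back to Anscombe \cite{anscombe} and R\'enyi \cite{renyi}, and to Lai and Wei \cite{laiwei} for adaptive designs. For UCB, stability was proved by Kalvit and Zeevi \cite{kalvit} with two arms and by Khamaru and Zhang \cite{kz} with $K$ subgaussian arms. Han, Khamaru and Zhang \cite{hkz} obtained quantitative bounds for Gaussian rewards by comparison with a noiseless algorithm whose indices share a common level. Our UCB argument condenses these ideas. From \cite{kz} we take the iterated-logarithm bound, the use of an arm's last pull and the sum over arms. From \cite{hkz} we take the common level. Comparing every arm with one random level removes the pairwise estimates of \cite{kz}.

\textbf{Symmetry in Two-Sided Tests.} Our treatment of ties uses the reflection behind a familiar fact: the absolute value of a skew-normal variable is half-normal \cite{azzalini}. Wang, Chen and Lu \cite{wcl} observe a related first-order cancellation between the two tails of the $z$-test after bandit sampling.

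\textbf{Other Simulation-Based Approaches.} Praharaj, Chang, Khamaru and Zhang \cite{bsi} also base inference on a fitted simulator. Their target is the average reward of an adaptive policy, and their procedure differs from the one studied here.

\section{Notation and Set-up}\label{sec:setup}

There are $K$ arms. Arm $a\in[K]$ gives i.i.d.\ rewards from a fixed law $P_a$ with mean $\mu_a^*$ and finite variance $\sigma_a^2$. A known policy $\pi$, which may depend on the horizon $T$, produces the history $H_T$. We write $N_T(a)$, $\hat\mu_T(a)$ and $\hat\sigma_a^2$ for the number of pulls, the sample mean and the empirical variance of arm $a$. Statistics of an unpulled arm may be defined arbitrarily. The standard normal density and upper tail are $\phi$ and $Q$. Unless marked otherwise, limits are as $T\to\infty$.

The target is $\theta^*=\mu_1^*$ and the test statistic is $\rho=\hat\mu_T(1)$. We assume $\sigma_1>0$. This is implicit in \cite{cbk}, where the statistic is divided by $\hat\sigma_1$.

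\subsection{Problem Statement}

Let $\xi(\theta_0,\alpha,H_T)=1$ mean that a test based on $B$ simulations rejects the value $\theta_0$ at level $\alpha$.

\begin{definition}[Type I Error Control]
The test controls type I error at level $\alpha$ if
\begin{equation}\label{eq:goal}
\limsup_{T\to\infty}\ \lim_{B\to\infty}\PP\big(\xi(\theta^*,\alpha,H_T)=1\big)\le\alpha .
\end{equation}
\end{definition}

\section{Simulation Based Inference}\label{sec:main}

\subsection{Pseudocode for the Test}

The test of \cite[Algorithms 1 and 2]{cbk} uses biases $\epsilon_a>0$ for $a\ne1$. These may be functions of $H_T$.
\begin{enumerate}
\item Put $\hat\mu_1=\theta_0$, and $\hat\mu_a=\hat\mu_T(a)+\epsilon_a$ for $a\neq1$.
\item Run $\pi$ for $T$ rounds on the arms $N(\hat\mu_a,\hat\sigma_a^2)$, independently $B$ times.
\item Let $\hat F$ be the fraction of these runs in which the sample mean of arm 1 is at most $\rho$. Reject if $\hat F\notin[\alpha/2,1-\alpha/2]$.
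\end{enumerate}

\subsection{Error Control with Optimism}

The three designs are those of \cite{cbk}, except that we drop the subgaussian assumption from the second.

\begin{example}[ETC]\label{ex:etc}
Here $K=2$. Arms are drawn uniformly up to time $T/2$. The arm with the larger sample mean at that time is played in all later rounds.
\end{example}

\begin{example}[UCB]\label{ex:ucb}
Put $L=2\log T$. After $j$ pulls, the index of an arm is its sample mean plus $\sqrt{L/j}$, or $+\infty$ if $j=0$. Each round plays an arm of largest index.
\end{example}

\begin{example}[Clipped Design]\label{ex:clip}
The best arm is unique. In round $t$, with probability $\gamma>0$ and independently of the past, an arm is drawn uniformly. Otherwise the design applies a rule that misses the best arm with probability at most $c/t$.
\end{example}

\begin{remark}[Reading of Example \ref{ex:clip}]\label{rem:clip}
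This example specifies the rule only through its performance, and the test also runs the rule on simulated arms. As the proof in \cite{cbk} does, we apply the description to both experiments. That is, with probability tending to one the simulated arms have a unique best arm and obey the bound $c/t$, with $c$ independent of $T$. This is automatic if the biases vanish and one $c$ works for all arms with means and variances near the true ones. Appendix \ref{app:clip} shows that the theorem would be false if $c$ could vary freely with the arms.
\end{remark}

Two kinds of bias must be set aside.

\begin{definition}[Exceptional Bias]\label{def:exc}
Under ETC, the bias is exceptional if $\mu_1^*>\mu_2^*$ and $\sqrt T\,|\epsilon_2-(\mu_1^*-\mu_2^*)|\not\to_p\infty$. Under UCB, it is exceptional if $\max_{a\ne1}\epsilon_a/\sqrt{\log T}\not\to_p0$. No other bias is exceptional.
\end{definition}

A vanishing bias, such as the choice $\log\log N_T(a)/\sqrt{N_T(a)}$ recommended in \cite{cbk}, is never exceptional. A constant bias is exceptional only under ETC, and only if it equals $\mu_1^*-\mu_2^*$ exactly.

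\begin{theorem}[Error Control with Optimism]\label{thm:main}
Suppose that $\sqrt{N_T(a)}\,\epsilon_a\to_p\infty$ for each $a\ne1$ and that the bias is not exceptional. Then \eqref{eq:goal} holds for every $\alpha\in[0,1]$ under Examples \ref{ex:etc}, \ref{ex:ucb} and \ref{ex:clip}.
\end{theorem}

The rate condition is implied by the one in \cite{cbk}, which is
\begin{equation}\label{eq:orig}
\epsilon_a^{-1}\sqrt{\log\log N_T(a)/N_T(a)}\to0 .
\end{equation}

\textbf{Idea of the Proof.} Each design has an explicit noiseless count for arm 1, which can only fall when the other means rise. Actual counts track noiseless ones, so the simulated statistic is asymptotically normal and at least as spread out as the observed one. The only observed experiment that escapes this description is ETC with equal means. There, reversing the sign of the limiting noise changes which arm wins but not the absolute errors. Hence $|\rho-\theta^*|$ behaves as if a fair coin had chosen between $T/4$ and $3T/4$ samples, while the simulation uses $T/4$.

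\textbf{Exceptional Biases.} The statement in \cite{cbk} makes no exceptions. The next two results show that it needs them, though not at the levels used in practice.

\begin{proposition}[Failure at Large Levels]\label{prop:false}
Under UCB for each $\alpha\in(3/4,1)$, and under ETC for each $\alpha<1$ close enough to $1$, there are Gaussian arms and a deterministic bias satisfying \eqref{eq:orig} for which \eqref{eq:goal} fails.
\end{proposition}

\begin{proposition}[Control at Conventional Levels]\label{prop:true}
Theorem \ref{thm:main} also holds for exceptional biases under UCB if $\alpha<3/4$, and under ETC if $\alpha\le1/5$ and $\epsilon_2$ is a function of $T$ and $N_T(2)$.
\end{proposition}

The three biases compared in the experiments of \cite{cbk} all have this last form. Appendix \ref{app:etc} shows that the restriction cannot be dropped.

\paragraph{Conclusion}
Simulation with optimism is valid in these designs for two reasons. Optimism cannot raise the noiseless count of the target arm. When a tie makes the observed count random, that count is asymptotically independent of the absolute standardized error.

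\appendix

\section{Proofs of Theoretical Results}\label{app:proofs}

We use the standard reward table \cite[Section 4.6]{ls}. Each arm has an i.i.d.\ row $Y_{a,1},Y_{a,2},\dots$ with mean 0 and variance 1. The rows are independent of each other and of the policy's randomization, and the same table serves for every $T$. Let $\bar Y_a(n)$ be the average of the first $\lceil n\rceil$ entries of row $a$.

In a \emph{run} with parameters $(m,s)$, the $j$th pull of arm $a$ returns $m_a+s_aY_{a,j}$. The parameters are deterministic and may depend on $T$, with $s_a\ge0$ bounded, and $T$ may range over a subsequence. The observed experiment is a run with parameters $(\mu^*,\sigma)$. Given the data, a simulation uses an independent Gaussian table and the parameters $(\hat\mu,\hat\sigma)$.

For the partial sums $S_j$ of a row we use the strong law, the central limit theorem, Kolmogorov's inequality $\PP(\max_{j\le n}|S_j|>y)\le n/y^2$, and the law of the iterated logarithm \cite{hw}, which says that $\limsup_j|S_j|/\sqrt{2j\log\log j}=1$ almost surely.

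\begin{lemma}[Random Sample Sizes \cite{anscombe,renyi}]\label{lem:ans}
Let $n\to\infty$ be deterministic and let $N$ be any random integers with $N/n\to_p1$. Then $\bar Y_a(N)=\bar Y_a(n)+o_p(n^{-1/2})$. In particular, $\sqrt n\,\bar Y_a(N)$ is asymptotically standard normal.
\end{lemma}

\begin{proof}
We may take $n$ to be an integer. For $y,\eta>0$, Kolmogorov's inequality gives
\[
\PP(|S_N-S_n|>y\sqrt n)\le\PP(|N-n|>\eta n)+2\eta/y^2 .
\]
Hence $S_N=S_n+o_p(\sqrt n)$. Divide by $N=n(1+o_p(1))$ and use $S_n=O_p(\sqrt n)$.
\end{proof}

\subsection{Arm Counts}

Define the \emph{noiseless counts} $n_a(m)$ by
\begin{align*}
\text{ETC and clipped:}\quad n_a(m)&=\gamma T/K+(1-\gamma)T\,\mathbf 1[m_a>m_b\text{ for all }b\ne a],\\
\text{UCB:}\quad n_a(m)&=L/(\lambda-m_a)^2 .
\end{align*}
For ETC we take $\gamma=1/2$. For UCB, $\lambda>\max_am_a$ is the unique level at which the counts sum to $T$. Raising any mean raises $\lambda$. So in all three designs,
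\begin{equation}\label{eq:mono}
m_1=\mu_1^*\ \text{ and }\ m_a\ge\mu_a^*\text{ for all }a\quad\Longrightarrow\quad n_1(m)\le n_1(\mu^*).
\end{equation}

Call a run \emph{regular} if $\sqrt T|m_1-m_2|\to\infty$ (ETC), if $\max_{a,b}|m_a-m_b|=o(\sqrt L)$ (UCB), or if it fits the description in Example \ref{ex:clip} for all large $T$ (clipped).

\begin{lemma}[Counts in a Regular Run]\label{lem:counts}
In a regular run, $n_a(m)\to\infty$ and $N_T(a)/n_a(m)\to_p1$ for every arm $a$.
\end{lemma}

\begin{proof}
\emph{ETC and clipped.} Uniform exploration gives each arm $\gamma T/K+o_p(T)$ pulls. It remains to show that the best arm gets all but $o_p(T)$ of the other rounds. Under ETC, Lemma \ref{lem:ans} shows that the sample means at time $T/2$ are $m_a+O_p(T^{-1/2})$, so the best arm wins with probability tending to one. Under the clipped design, the expected number of misses is at most $\sum_{t\le T}c/t=o(T)$.

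\emph{UCB.} Write $N_a=N_T(a)$ and $n_a=n_a(m)$. By the law of the iterated logarithm,
\[
\delta:=\max_{a\in[K],\,j\le T}s_a|\bar Y_a(j)|\sqrt{j/L}\to0\quad\text{almost surely}.
\]
Fix such an outcome, and take $T>K$ so large that $\delta<1$. After $j$ pulls, the index of arm $a$ lies between the two values $m_a+(1\pm\delta)\sqrt{L/j}$. Let $\Lambda$ be the smallest index at which any arm was played. In that round, arm $a$ had index at most $\Lambda$ and at most $N_a$ pulls. Just before its last pull, it had index at least $\Lambda$ and $N_a-1$ pulls. Therefore
\[
m_a+(1-\delta)\sqrt{L/N_a}\ \le\ \Lambda\ \le\ m_a+(1+\delta)\sqrt{L/(N_a-1)},
\]
where $L/0=\infty$. So $\Lambda>m_a$, and $\nu_a=L/(\Lambda-m_a)^2$ satisfies
\[
(1-\delta)^2\nu_a\le N_a\le1+(1+\delta)^2\nu_a .
\]
Since $\sum_aN_a=T=\sum_an_a$, summing gives $\sum_a(\nu_a-n_a)=o(T)$. Every term has the sign of $\lambda-\Lambda$, so every term is $o(T)$. An arm $b$ of largest mean has $n_b\ge T/K$. Thus $\nu_b/n_b\to1$, which says that $\Lambda-\lambda=o(\lambda-m_b)$. As $\lambda-m_b\le\lambda-m_a$, we get $\nu_a/n_a\to1$ for every $a$. Hence in any run, regular or not,
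\begin{equation}\label{eq:sandwich}
(1-o(1))\,n_a\le N_a\le1+(1+o(1))\,n_a\quad\text{almost surely}.
\end{equation}
In a regular run, $\lambda-m_a\le\sqrt{KL/T}+m_b-m_a=o(\sqrt L)$, so $n_a\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

The cases $\alpha=0$ and $\alpha=1$ are trivial, so let $0<\alpha<1$. Take $\theta_0=\theta^*$ and put
\[
n=n_1(\mu^*),\qquad R=\sqrt n\,(\rho-\theta^*)/\sigma_1,\qquad\tilde R=\sqrt n\,(\tilde\rho-\theta^*)/\sigma_1,
\]
where $\tilde\rho$ is the sample mean of arm 1 in one simulation. Write $\tilde\PP$ for probability given the data.

\paragraph{Step 1: The Observed Statistic}
We claim that for each $x>0$,
\begin{equation}\label{eq:real}
\limsup\PP(|R|>x)\le2Q(x).
\end{equation}
The observed run is regular except under ETC with $\mu_1^*=\mu_2^*$. When it is regular, Lemmas \ref{lem:ans} and \ref{lem:counts} give $R\to_dN(0,1)$.

In the tied case $n=T/4$. By the central limit theorem,
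\[
\sqrt n\,\big(\bar Y_1(n),\ \bar Y_1(3n),\ \sigma_1\bar Y_1(n)-\sigma_2\bar Y_2(n)\big)\to_d(U,U',D),
\]
a centered Gaussian vector with variances $1$, $1/3$ and $\sigma_1^2+\sigma_2^2>0$. Arm $a$ has $M_a=n+o_p(n)$ pulls at time $T/2$ and finishes with either $M_a$ or $M_a+\lceil T/2\rceil$. Lemma \ref{lem:ans} applies to both of these counts, so
\[
R\to_dU\,\mathbf 1[D<0]+U'\,\mathbf 1[D>0].
\]
Negating $(U,U',D)$ preserves its law, fixes $|U|$ and $|U'|$, and exchanges the events $D<0$ and $D>0$. Hence
\[
\PP(|R|>x)\to\tfrac12\PP(|U|>x)+\tfrac12\PP(|U'|>x)=Q(x)+Q(\sqrt3x)\le2Q(x).
\]

\paragraph{Step 2: The Simulated Statistic}
In every case of Step 1 we have $N_T(a)\to_p\infty$, and Lemma \ref{lem:ans} gives $\hat\mu_T(a)=\mu_a^*+O_p(N_T(a)^{-1/2})$. By the strong law and the rate condition,
\begin{equation}\label{eq:nuis}
\hat\sigma\to_p\sigma,\qquad\sqrt{N_T(a)}\,(\hat\mu_a-\mu_a^*)\to_p+\infty\quad(a\ne1).
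\end{equation}
The simulation also meets the regularity condition in probability. Under ETC with $\mu_1^*\le\mu_2^*$ this follows from \eqref{eq:nuis}. Under ETC with $\mu_1^*>\mu_2^*$, and under UCB, it follows from Definition \ref{def:exc} and $\hat\mu_a=\mu_a^*+\epsilon_a+O_p(N_T(a)^{-1/2})$. Under the clipped design it is Remark \ref{rem:clip}.

Pass to a subsequence that attains the $\limsup$ in \eqref{eq:goal}, and then to a further one along which these limits hold almost surely. For almost every realization of the data, the simulation is now a regular run, and $n_1(\hat\mu)\le n$ eventually by \eqref{eq:mono}. Lemmas \ref{lem:ans} and \ref{lem:counts} give $\sqrt{n_1(\hat\mu)/n}\;\tilde R\to_dN(0,1)$ under $\tilde\PP$. The factor in front of $\tilde R$ is at most 1. So for each $x>0$, almost surely,
\begin{equation}\label{eq:sim}
\liminf\tilde\PP(\tilde R>x)\ge Q(x),\qquad\liminf\tilde\PP(\tilde R<-x)\ge Q(x).
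\end{equation}

\paragraph{Step 3: Comparison}
Given the data, $B\hat F$ is binomial with success probability $p=\tilde\PP(\tilde R\le R)$. The conditional rejection probability therefore converges as $B\to\infty$, and its limit is 0 when $\alpha/2<p<1-\alpha/2$.

Take $0<x<Q^{-1}(\alpha/2)$. With probability tending to one, both simulated tails in \eqref{eq:sim} exceed $\alpha/2$. If in addition $|R|\le x$, then $\alpha/2<p<1-\alpha/2$. By \eqref{eq:real}, the left side of \eqref{eq:goal} is thus at most $2Q(x)$. Let $x\uparrow Q^{-1}(\alpha/2)$. \qed

\section{Additional Results on the Hypotheses}\label{app:extra}

We keep the notation of Appendix \ref{app:proofs}. Step 1 and \eqref{eq:nuis} hold for exceptional biases too, and we again pass to subsequences to make limits in probability almost sure.

\subsection{Proof of Propositions \ref{prop:false} and \ref{prop:true} for UCB}

\paragraph{Failure for $\alpha>3/4$}
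Take $K=2$, $P_1=P_2=N(0,1)$ and $\epsilon_2=\sqrt L$. Then $\rho\to0$, $\hat\sigma_a\to1$ and $\hat\mu_2=\sqrt L+o(1)$. In the simulation $\delta\to0$. So the index of arm 2 never falls below $\sqrt L-o(1)$, and it equals $\sqrt L+o(1)$ once arm 2 has $T/2$ pulls. The index of arm 1 is $\sqrt L+Y_{1,1}+o(1)$ after one pull and $\sqrt{L/2}+O(1)$ after two. For large $T$, arm 1 is therefore pulled once if $Y_{1,1}<0$ and twice if $Y_{1,1}>0$. It follows that
\[
p\to\PP(Y_{1,1}<0)+\PP(Y_{1,1}>0,\ Y_{1,1}+Y_{1,2}<0)=\tfrac12+\tfrac18 .
\]
For $\alpha>3/4$ this exceeds $1-\alpha/2$, so the rejection probability tends to 1.

\paragraph{Control for $\alpha<3/4$}
Fix the data and any subsequence along which $n_1(\hat\mu)\to\nu\in[0,\infty]$. If $\nu=\infty$, then \eqref{eq:sandwich} and Lemma \ref{lem:ans} give \eqref{eq:sim} as before. If $\nu<\infty$, then by \eqref{eq:sandwich} the simulated count of arm 1 is eventually $k$ or $k+1$, where $k=\max(1,\lceil\nu\rceil)$. Since $x/\sqrt n\to0$, each simulated tail then has lower limit at least
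\[
\PP\big(\bar Y_1(k)>0,\ \bar Y_1(k+1)>0\big)=\frac14+\frac1{2\pi}\arcsin\sqrt{\frac k{k+1}}\ \ge\ \frac38 .
\]
So \eqref{eq:sim} holds with $\min\{Q(x),3/8\}$ in place of $Q(x)$. This suffices for Step 3 when $\alpha<3/4$. \qed

\subsection{Proof of Propositions \ref{prop:false} and \ref{prop:true} for ETC}\label{app:etc}

Here $\mu_1^*>\mu_2^*$, $n=3T/4$ and $0<\alpha<1$. Let $W\sim N(0,1)$, $E\sim N(0,2)$ and $Z'\sim N(0,3)$ be independent, and put $Z=W+E$. Then $(W,Z,Z')$ is the limit in law of $\sqrt n\,(\bar Y_1(n),\bar Y_1(n/3),\bar Y_2(n/3))$. For $h\in[-\infty,\infty]$ define
\[
C=h+(\sigma_2/\sigma_1)Z',\qquad V=W\,\mathbf 1[Z>C]+Z\,\mathbf 1[Z\le C].
\]
The distribution function $F_h$ of $V$ is continuous and strictly increasing. Put $h_T=\sqrt n\,(\hat\mu_2-\theta^*)/\sigma_1$. As in Step 1, if $h_T\to h$ and $\hat\sigma\to\sigma$ then $\tilde R\to_dV$, so the simulated distribution function converges uniformly to $F_h$.

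Suppose $\epsilon_2$ is a function of $T$ and $N_T(2)$. With probability tending to one, arm 1 wins the observed experiment, and $h_T$ is then a function of row 2 and the exploration draws. Meanwhile $R=\sqrt n\,\bar Y_1(n)+o_p(1)$. Thus every subsequence has a further one along which $(R,h_T)$ converges in law to an independent pair $(W_0,H)$, with $W_0$ standard normal and $H\in[-\infty,\infty]$. Along it $p\to_dF_H(W_0)$, which has no atoms. The limiting rejection probability is therefore $\EE\,e(H)$, where
\[
e(h)=\PP(W\notin I),\qquad I=[l,u]=\big[F_h^{-1}(\alpha/2),\ F_h^{-1}(1-\alpha/2)\big].
\]

\paragraph{Failure for $\alpha$ Near 1}
Choose $h$ with $\PP(W>h,Z>h)=\alpha/2$. Take $P_1=N(1,1)$, $P_2=N(0,\sigma_2^2)$, and $\epsilon_2=1+h/\sqrt n$ for large $T$. First let $\sigma_2=0$, so that $H=C=u=h$. At $v<h$, the density of $V$ is
\[
\phi(v/\sqrt3)/\sqrt3+\phi(v)\,\PP(E>h-v)\ \ge\ \phi(v)\big[1/\sqrt3+\PP(E>h-v)\big].
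\]
As $\alpha\uparrow1$, $h$ stays bounded and $\PP(l<V<h)\to0$, so $h-l\to0$. Since $1/\sqrt3+1/2>1$, the bracket eventually exceeds 1 throughout $I$. Then $\PP(W\in I)<\PP(V\in I)=1-\alpha$, that is, $e(h)>\alpha$. The quantiles of $V$ are continuous in $(h,\sigma_2)$, and $H\sim N(h,3\sigma_2^2)$, so the failure persists for small $\sigma_2>0$.

\paragraph{Control for $\alpha\le1/5$}
Suppose that $e(h)>\alpha$ for some $h$. Put
\[
y=-l,\qquad J=\PP(W>u,\ Z>u),\qquad G=\PP(W>u\ge Z),
\]
so that $e(h)=J+G+Q(y)$. We derive incompatible upper and lower bounds on $G$.

By the symmetry of $E$, we have $J-G=\EE\,Q(u+|E|)\ge0$. Also $J\le\PP(V>u)=\alpha/2$. Hence $2G\le J+G=Q(u)\le1/5$, and $u>0$. The function $Q$ is convex on $[0,\infty)$ and $\EE|E|=2/\sqrt\pi<1.13$. So $e(h)>2J$ and Jensen's inequality give $Q(y)>J-G\ge Q(u+1.13)$. Thus $u>y-1.13$, and
\begin{equation}\label{eq:upper}
G\le\min\big\{\tfrac1{10},\ \tfrac12Q(y-1.13)\big\}.
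\end{equation}

Next let $g(z)$ be the value of $\PP(V\notin I)$ when $C$ is replaced by a constant $z$ and $I$ is kept fixed:
\[
g(z)=e(h)+\EE\big[(\mathbf 1[Z\notin I]-\mathbf 1[W\notin I])\,\mathbf 1[Z\le z]\big].
\]
This function is nondecreasing on each side of $I$ and nonincreasing on $I$, so $g\ge\min\{e(h),g(u)\}$. Since $\EE\,g(C)=\alpha<e(h)$, we obtain
\[
Q(y/\sqrt3)+J\le g(u)\le\alpha<J+G+Q(y).
\]
In particular $Q(y/\sqrt3)\le1/5$, so $y>1.4$, and
\begin{equation}\label{eq:lower}
G>Q(y/\sqrt3)-Q(y).
\end{equation}

We now use the values $Q(2/\sqrt3)>0.1240$, $Q(2)<0.0228$ and $Q(0.87)<0.1922$. The right side of \eqref{eq:lower} decreases once $y^2>\frac32\log3$, so it exceeds $1/10$ on $[1.4,2]$. On $[2,\infty)$, the ratio
\[
\frac{Q(y)+\frac12Q(y-1.13)}{Q(y/\sqrt3)}
\]
decreases, because numerator and denominator vanish at infinity and the ratio of their derivatives decreases. It is below 1 at $y=2$. In both ranges, \eqref{eq:lower} contradicts \eqref{eq:upper}. \qed

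\begin{remark}[Biases That Depend on the Statistic]
The restriction on $\epsilon_2$ in Proposition \ref{prop:true} is needed. In the example above take $\sigma_2=0$ and $0<\alpha\le1/5$, so that $h>0$. Use $\epsilon_2=1+h/\sqrt n$ if $R>0$, and $\epsilon_2=1/2$ otherwise. In the limit the test rejects when $R>h$ and when $R<-Q^{-1}(\alpha/2)$. These events have total probability $Q(h)+\alpha/2>\alpha$.
\end{remark}

\subsection{The Reading of Example \ref{ex:clip}}\label{app:clip}

It is not enough that each fixed instance has its own constant $c$. Take $\gamma<1$ and a rule that is greedy with respect to the sample means from the exploration rounds, except that it plays arm 1 while an alarm is on. Consider two alarms, each paired with unit-variance Gaussian arms.
\begin{itemize}
\item[(a)] The alarm is on when the two largest exploration means are within $t^{-1/4}$ of each other. Take $\mu^*=(-1,0,1)$ and $(\epsilon_2,\epsilon_3)=(2,1)$. Then $\hat\mu_2-\hat\mu_3=O_p(T^{-1/2})$.
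\item[(b)] The alarm is on when the fraction of positive exploration rewards from arm 2 lies in $(\frac12+t^{-1/3},\frac12+t^{-1/5})$. Take $\mu^*=(-1,0)$ and $\epsilon_2=T^{-1/4}$. A simulated reward from arm 2 is then positive with probability $\frac12+(\phi(0)+o_p(1))T^{-1/4}$.
\end{itemize}
Outside an event of exponentially small probability, each arm has at least $\gamma t/(2K)$ exploration samples at time $t$. By Chebyshev's and Hoeffding's inequalities, both rules therefore miss with probability $O(1/t)$ on every fixed finite-variance instance with a unique best arm. Both choices of bias satisfy \eqref{eq:orig}.

In the simulation, however, the alarm is on in all but $o_p(T)$ rounds. Arm 1 gets the share $1-\gamma+\gamma/K$ there, against $\gamma/K$ in the observed run. By Lemma \ref{lem:ans}, $R\to_dN(0,1)$ while $\tilde R\to_dN(0,v)$ with $v<1$. So \eqref{eq:goal} fails for every $\alpha\in(0,1)$.

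\section{Limitations}

As in \cite{cbk}, the guarantee is asymptotic and holds for fixed arm distributions. For exceptional biases we have not found the exact range of valid levels. We leave open the single level $\alpha=3/4$ under UCB. Under ETC we leave open the levels between $1/5$ and those reached by Proposition \ref{prop:false}.

\end{document}
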